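# Leveraging Reshares to Schedule Fact Checks: Sharp Bounds for Hawkes Cascades of Unknown Virality

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Tabibian, Oh, Schölkopf and Gomez-Rodriguez model a story as a self-exciting cascade of exposures with a story-specific reshare probability. Their algorithm, Curb, uses flags from the crowd to decide when to fact check it. We determine how far the resulting trade-off between checks and exposures can be improved. We assume an infinite horizon, that a post directly reaches more than two users on average, and that the unknown reshare probability of fake stories has a bounded density which is positive and Lipschitz at the critical value.

A platform must check the fraction $v$ of stories that are fake and never die out. We prove that, if it may check a fraction $v+\delta$, the minimum expected number of exposures to misinformation per story is
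$$c_*\left(\log^2\tfrac1\delta+\log\tfrac1\delta\,\log\log\tfrac1\delta\right)+O\!\left(\log\tfrac1\delta\right)\qquad(\delta\to0),$$
with an explicit constant $c_*$. The lower bound holds for every policy, and an online algorithm with constant work per exposure attains it. At the same budget, Curb incurs $\Omega(\delta^{-1}\log\frac1\delta)$ exposures for every value of its trade-off parameter.

## 1 Introduction

Social networking sites can send only a few stories to professional fact checkers. Kim et al. [9] formalized the choice of these stories using marked temporal point processes. Their algorithm, Curb, checks a story at a rate proportional to its exposure intensity, weighted by the evidence from flags. They derive it from a quadratic loss, and evaluate it by the exposures it prevents for a given number of checks.

We study this last trade-off directly. It raises three difficulties.

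*— Unknown virality:* each story has its own reshare probability, which the platform learns only by letting users see the story.

*— Large cascades may die out:* near the critical reshare probability, a story can reach a high intensity and then disappear unaided.

*— Checks are needed at every scale:* barely supercritical stories rarely go viral, but those that do take a long time to recognize.

**Our approach.** We index a cascade by its exposures, which turns scheduling into a sequential test on a killed random walk. Let $\delta$ be the budget left after paying for the fake stories that never die out. Under Assumptions A1 and A2 below, we obtain the following as $\delta\to0$.

| Policy | Expected exposures to misinformation |
|---|---|
| Curb, and the Oracle and Exposure policies of [9] | $\Omega(\delta^{-1}\log\frac1\delta)$ |
| Any rule using only the sequence of flags, such as Flag Sum [9] | $\Omega(\delta^{-1})$ |
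| Any intensity that is a nondecreasing function of Curb's estimated misinformation rate | $\Omega(\delta^{-1/2})$ |
| The optimum over all policies, and our algorithm Stem | $c_*(\log^2\frac1\delta+\log\frac1\delta\log\log\frac1\delta)+O(\log\frac1\delta)$ |

Thus Curb can be improved exponentially, and Stem can be improved only in the third term. For a fixed informative crowd, the accuracy of the flags does not enter the first two terms. Learning whether a story is fake costs $O(\log\frac1\delta)$ exposures, whereas learning whether it will keep spreading costs $\Theta(\log^2\frac1\delta)$. We neither use nor examine the statements of [9] about the quadratic loss.

### 1.1 Related work

Among later work on fact checking, Tschiatschek et al. [15] learn the reliability of individual flaggers. QuickStop [17] solves an optimal stopping problem for deciding whether a story is fake, given two known Markov models. Zhang et al. [18] schedule interventions on fitted Hawkes models by evolutionary search. SEISMIC [19] estimates a story's reshare probability and compares it with the critical value, in order to predict popularity.

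The closest work is that of Gocmen et al. [5]. They show that ranking content by its current or expected remaining views is suboptimal. They also give an asymptotically optimal queueing policy, based on a dynamic program for "Markovian ski rental" over a known finite chain. With a price on checks, our problem is an infinite-state problem of that kind. We evaluate its optimum, attain it without dynamic programming, and quantify the loss of simpler rules. We know of no earlier bounds of this type for the model of [9].

Our techniques owe much to sequential analysis. We use Wald's test and identities [16] and Robbins's mixture likelihood ratios [14]. Our stopping boundary has the form studied by Lai [11]; see also Lerche [13]. Squared logarithms arise from a similar integration over scales in Anscombe's clinical trial problem [3, 12] and in Bayesian bandits [10]. In our problem the observations may end by themselves, and the event to be predicted is survival, which the parameter does not determine. Both features affect the analysis of the sharp constant.

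## 2 Problem formulation

### 2.1 Generative process

We use the cascade model of [9], with the two-type flag model from its experiments. A story has a hidden label $m\in\{0,1\}$, where $1$ means fake, and a hidden reshare probability $r$.

The story is posted at time $0$, and again at the points of an independent Poisson process with integrable intensity $h$. Let $k\ge1$ be the total number of posts and $\kappa=\mathbb Ek=1+\int_0^\infty h$. Exposures occur with intensity
$$\lambda^e(t)=\gamma\sum_{t_i<t}e^{-\omega(t-t_i)},$$
where the $t_i$ are the times of posts and reshares. Given $(m,r)$, each exposed user independently reshares with probability $r$ and, independently, flags with probability $f_m$. Here $0<f_0<f_1<1$. A fact check ends the cascade.

Put $a=\omega/\gamma$. Each post or reshare directly causes $1/a$ exposures on average, so $a$ is the critical reshare probability. Write $\mathbb P(m=1,\ r\in dr)=\pi(r)\,dr$. The law of $r$ for genuine stories is arbitrary. Throughout, we assume:

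- **A1.** $0<a<1/2$. (The experiments in [9] use $a=1/10$.)
- **A2.** $\pi$ is bounded, $\pi(a)>0$, and $\pi(r)=\pi(a)+O(|r-a|)$.

### 2.2 The budgeted scheduling problem

A policy chooses a checking time, possibly infinite, using the observed history and independent randomness. It may know everything about the model except the realized $(m,r)$.

Let $S$ be the number of exposures if the story is never checked. Call the story *viral* if $S=\infty$, and let $v=\mathbb P(m=1,S=\infty)>0$. For a policy, define
$$H=\mathbb E[m\cdot\text{number of exposures that occur}],\qquad W=\mathbb P(\text{checked, and not both fake and viral}).$$
If $H<\infty$, almost every viral fake story is checked, so $\mathbb P(\text{checked})=v+W$. We therefore study
$$H^*(\delta)=\inf\{H:\ \mathbb P(\text{checked})\le v+\delta\}.$$

**Theorem 1.** *Assume A1 and A2, and let $c_*=\kappa(1-a)\pi(a)$. As $\delta\to0$,*
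$$H^*(\delta)=c_*\left(\log^2\tfrac1\delta+\log\tfrac1\delta\,\log\log\tfrac1\delta\right)+O\!\left(\log\tfrac1\delta\right).$$

We will charge a price $K$, a large integer, for each check counted in $W$. Put
$$\Phi(K)=\log^2K-\log K\log\log K.$$
Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, depend on the fixed model but not on $K$, $\delta$, $r$, $k$ or the policy.

### 2.3 Representation by exposure counts

Use the clock $\Lambda(t)=a\int_0^t\lambda^e$. The cascade can be generated from independent exponential variables $\xi_i$ of mean $a$: exposure $n$ occurs when $\Lambda$ reaches $\xi_1+\dots+\xi_n$. Let $x_i$ be the reshare indicators and $R_n=x_1+\dots+x_n$. We generate these variables and the flags for all $i$, even past the end of the cascade.

Each post or reshare contributes one unit to the clock in total. Hence the first exposure that fails to occur has index
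$$T=S+1=\min\{n\ge1:\ \xi_1+\dots+\xi_n\ge k+R_{n-1}\}.\tag{1}$$
Let $\mathcal F_n$ be generated by all post times, the policy's randomness, and the first $n$ gaps $\xi_i$, reshare indicators and flags. Then $T$ is a stopping time.

Given a policy, let $\tau$ be the index of the first exposure of the unchecked cascade at or after the checking time, or $\infty$ if there is none. This is also a stopping time. The story is checked on $\{\tau<T\}$, and the number of exposures lies between $(\tau\wedge T)-1$ and $\tau\wedge T$.

Write $\mathbb P_r$ for the law given $m=1$, $r$ and $k$. Let $\mathrm{KL}$ denote Bernoulli relative entropy, and set
$$\Delta=r-a,\quad \beta=\log\frac{r(1-a)}{a(1-r)},\quad I=\mathrm{KL}(r\|a),\quad I'=\mathrm{KL}(a\|r),$$
$$D_n=R_n-an,\qquad M_n=R_n-rn.$$
On $\mathcal F_n$ we have $d\mathbb P_r/d\mathbb P_a=e^{L_n^r}$, where
$$L_n^r=\beta D_n-nI'=\beta M_n+nI.\tag{2}$$
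For $r\in(a,1/2]$, we have $\beta\asymp\Delta$ and $I\asymp I'\asymp\Delta^2$.

The next three lemmas are proved in the Appendix. The first describes cascade sizes. Let $s_r=\mathbb P_r(S=\infty)$, and let $J$ be the number of reshares in the unchecked cascade.

**Lemma 2.**

(a) *For $r\le a$, $s_r=0$. For $r>a$, $s_r=1-e^{-k\theta}$, where $\theta>0$ solves $a\theta=r(1-e^{-\theta})$. The function $\theta$ is smooth on $[a,1]$, with $\theta=2\Delta/a+O(\Delta^2)$. In particular, $s_r\le Ck\Delta$.*

(b) *For all $n>0$, $\int_0^1\mathbb P_r(n\le S<\infty)\,dr\le Ck/n$.*

(c) *For all integers $n\ge1$, $\mathbb P(m=1,\ J\ge n,\ S<\infty)\ge c/n$.*

For $r\in(a,1/2]$, define
$$y=\log(K\Delta^2),\qquad \ell=y-\tfrac12\log y\quad(\text{when }y\ge1).$$
We will show that a viral story with parameter $r$ should be checked after about $\ell/I$ exposures. The second lemma adds up these costs.

**Lemma 3.** *Let $1\le y_0\le\sqrt{\log K}$ and $\mathcal R=\{r\in(a,1/2]:y\ge y_0\}$. Then*
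$$\int_{\mathcal R}\pi(r)\frac{s_r\ell}{I}\,dr=k(1-a)\pi(a)\Phi(K)+O(k^2\log K),\qquad\int_{\mathcal R}\frac{\Delta}{I}\,dr=O(\log K).$$

The third concerns the Bayes factor of a uniform prior against criticality,
$$B_n=\int_0^1e^{L_n^r}dr=\frac{R_n!\,(n-R_n)!}{(n+1)!\,a^{R_n}(1-a)^{n-R_n}}.$$
Write $\hat r_n=R_n/n$ and $G_n=n\,\mathrm{KL}(\hat r_n\|a)$.

**Lemma 4.** *Let $n\ge1$.*

(a) *For $r\in[a,1/2]$, $\ c\,e^{L_n^r}\le\sqrt n\,B_n\le C\,e^{G_n}$.*

(b) *If $D_n\ge\sqrt{an}$, then $B_n\le C\int_0^1e^{L_n^r}\,\mathbf 1\{|r-\hat r_n|\le D_n/(2n)\}\,dr$.*

## 3 Proposed algorithm

Stem waits for evidence that the story is viral and for evidence that it is fake. Define
$$\sigma=K\wedge\min\{n\ge1:\ D_n\ge\sqrt{an}\ \text{ and }\ n^2B_n\ge KD_n\}.\tag{3}$$
Let $\sigma_f$ be the first $n$ at which the likelihood ratio of the flags, $f_1$ against $f_0$, is at least $K$. Stem checks the story at exposure
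$$\tau=\max\{\sigma,\ \sigma_f,\ \lceil A\log K\rceil\},$$
if that exposure occurs. The constant $A$ depends only on $a$ and is fixed in Section 3.1.

Each exposure takes $O(1)$ arithmetic operations. Indeed, $B_0=1$, and $B_{n+1}/B_n$ equals $\frac{R_n+1}{(n+2)a}$ after a reshare and $\frac{n-R_n+1}{(n+2)(1-a)}$ otherwise. Given $K$, the algorithm needs no time stamps and no knowledge of $\pi$ or $h$.

**Theorem 5.** *Under A1 and A2, for all large $K$, Stem satisfies*
$$W\le C\,\frac{\log K}{K},\qquad H\le c_*\Phi(K)+C\log K.$$

We prove both bounds conditionally on $k$ and then average, using $\mathbb Ek^2<\infty$.

### 3.1 Bounding the number of checks

For a genuine story, the flag likelihood ratio is a nonnegative martingale of mean one. Such a story is therefore checked with probability at most $1/K$. Fake stories with $K\le S<\infty$ contribute at most $Ck/K$ to $W$, by Lemma 2(b). The remaining contribution comes from fake stories with $\sigma\le\tau<K\wedge T$ and $T<\infty$. Put $g(r)=\mathbb P_r(\sigma<K\wedge T)$.

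**Subcritical stories.** For $r<a$ we have $\beta\le-4(a-r)$. By (2), $\int_0^ae^{L_n^r}dr\le1/(4D_n)$ whenever $D_n>0$. Changing measure gives
$$\int_0^ag(r)\,dr\le\mathbb E_a\left[\frac1{4D_\sigma};\ \sigma<K\wedge T\right].$$
On this event, (3) gives $1/D_\sigma\le\sigma^2B_\sigma/(KD_\sigma^2)$. Every $r$ in the window of Lemma 4(b) satisfies
$$\frac{D_\sigma}{2\sigma}\le\Delta\le\frac{3D_\sigma}{2\sigma}.$$
For such $r$ we get $\sigma^2/D_\sigma^2\le9/(4\Delta^2)$ and $\sigma\Delta^2\ge a/4$, and hence $\Delta\ge\Delta_0:=\sqrt{a/(4K)}$. Therefore
$$\frac1{D_\sigma}\le\frac CK\int_{a+\Delta_0}^1\frac{e^{L_\sigma^r}}{\Delta^2}\,\mathbf 1\Big\{\sigma\ge\frac a{4\Delta^2}\Big\}\,dr.$$
We change measure back and use that $\sigma<T$ implies $S\ge\sigma$:
$$\int_0^ag(r)\,dr\le\frac CK\int_{a+\Delta_0}^1\frac1{\Delta^2}\,\mathbb P_r\Big(S\ge\frac a{4\Delta^2}\Big)\,dr\le Ck\,\frac{\log K}K.\tag{4}$$
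For the last step, cover the range of $\Delta$ by $O(\log K)$ intervals $[\varepsilon,2\varepsilon]$. On each, the integral of the probability is at most $Ck\varepsilon^2$, by Lemma 2(a) for $S=\infty$ and Lemma 2(b) for $S<\infty$.

**Slightly supercritical stories that die out.** We use a form of the classical duality between such cascades and subcritical ones [1]. Let $a<r<1$ and $Z_n=k+R_n-\sum_{i\le n}\xi_i$.

On $\{n<T\}$, the unused clock $Z_n$ produces a Poisson number of reshares with mean $rZ_n/a$. Each starts an infinite cascade with probability $1-e^{-\theta}$. Thus
$$\mathbb P_r(T<\infty\mid\mathcal F_n)=e^{-\theta Z_n}\le\prod_{i\le n}e^{-\theta x_i}e^{\theta\xi_i}\quad\text{on }\{n<T\}.$$
Since $\mathbb E_re^{-\theta x_i}=1-a\theta=1/\mathbb E_re^{\theta\xi_i}$, this product is a likelihood ratio. Under the tilted law the variables remain independent. The $\xi_i$ are exponential with mean $a/(1-a\theta)>a$, and the $x_i$ are Bernoulli with parameter
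$$r'=1-\frac{1-r}{1-a\theta}.$$
Shrinking the $\xi_i$ back to mean $a$ leaves $\sigma$ unchanged and, by (1), can only increase $T$. Hence
$$\mathbb P_r(\sigma<K\wedge T,\ T<\infty)\le g(r').$$

At $r=a$ we have $r'=a$ and $dr'/dr=2a-1$, which is negative by A1. So there is $r_1\in(a,1)$, depending only on $a$, such that $dr'/dr\le-c$ on $[a,r_1]$. By a change of variables and (4), stories with $r\in(a,r_1]$ contribute at most $Ck\log K/K$.

**Other supercritical stories that die out.** Since $k\ge1$, the event $T=n$ implies $\sum_{i\le n}(\xi_i-x_i)\ge0$. Chernoff's bound gives $\mathbb P_r(T=n)\le e^{-c_1n}$ for all $r\ge r_1$, with $c_1>0$ depending only on $a$. Take $A=1/c_1$. Then $\mathbb P_r(A\log K<T<\infty)\le C/K$.

Adding the contributions proves the bound on $W$. ∎

### 3.2 Bounding the number of exposures

We have $\tau\wedge T\le(\sigma\wedge T)+\sigma_f+\lceil A\log K\rceil$. Wald's identity gives
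$$\mathbb E_r\sigma_f\le\frac{\log K+\log(f_1/f_0)}{\mathrm{KL}(f_1\|f_0)}.$$
Summing Lemma 2(b) over $n\le K$ gives $\int\pi(r)\,\mathbb E_r[K\wedge T;T<\infty]\,dr\le Ck\log K$. It remains to bound $\int\pi(r)\,\mathbb E_r[\sigma;T=\infty]\,dr$.

**Removing the conditioning on survival.** Suppose the two conditions in (3) hold at $(n,R)$, with $R<n$ and $D=R-an$. Increasing $R$ by one multiplies $B_n$ by
$$1+\frac{D+1-a}{a(n-R)}\ge1+\frac D{an}\ge\frac{D+1}D,$$
so both conditions still hold. Thus $\sigma$ is nonincreasing in $x_1,\dots,x_K$. By (1), $\mathbb P_r(T=\infty\mid x_1,\dots,x_K)$ is nondecreasing in these variables.

Harris's inequality [6] states that a nonincreasing and a nondecreasing function of independent bits have nonpositive covariance. Hence
$$\mathbb E_r[\sigma;T=\infty]\le s_r\,\mathbb E_r\sigma.\tag{5}$$

**The delay for a given $r$.** Let $r\in(a,1/2]$ and $y\ge y_0$, where $y_0$ is a large constant. Write $L_n=L_n^r$ and $n_0=\lceil y/(4I)\rceil$. We choose $y_0$ so that $\ell\ge3y/4$ and $n_0I\le y/2$.

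We claim that, for a suitable constant $C_1>0$, both conditions in (3) hold whenever $n\ge n_0$ and $L_n\ge\ell+C_1$. By (2),
$$\beta D_n=L_n+nI'\ge2\sqrt{L_n\,nI'},$$
so $D_n\ge c\sqrt{\ell n}\ge\sqrt{an}$ if $y_0$ is large. Next, $n\Delta^2\ge cy$ gives
$$\frac{KD_n}{n^{3/2}}\le Ce^y\,\frac{L_n+n\Delta^2}{(n\Delta^2)^{3/2}}\le Ce^{\ell}\Big(\frac{L_n}y+1\Big)\le Ce^\ell\,(2+L_n-\ell).$$
By Lemma 4(a), $\sqrt nB_n\ge ce^{\ell}e^{L_n-\ell}$. This exceeds the right side once $L_n-\ell\ge C_1$, proving the claim.

It follows that $\sigma\le\nu:=\min\{n\ge n_0:L_n\ge\ell+C_1\}$. The walk $L$ has bounded increments and drift $I>0$, so Wald's identity gives
$$I\,\mathbb E_r\nu=\mathbb E_rL_\nu\le\ell+C+\mathbb E_r(L_{n_0}-\ell)^+.$$
Apply $(z-b)^+\le z^2/(4b)$ with $z=L_{n_0}-n_0I$ and $b=\ell-n_0I\ge y/4$. The last expectation is at most $\beta^2n_0/y\le C$. Therefore
$$\mathbb E_r\sigma\le(\ell+C)/I.\tag{6}$$

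**Integration over $r$.** By (5), (6) and Lemma 3, the range just considered contributes at most $k(1-a)\pi(a)\Phi(K)+Ck^2\log K$.

For $r>1/2$, monotonicity gives $\mathbb E_r\sigma\le\mathbb E_{1/2}\sigma\le C\log K$. For $y<y_0$ we have $\Delta\le CK^{-1/2}$, so $\sigma\le K$ and $s_r\le Ck\Delta$ give a contribution of at most $Ck$. Averaging over $k$ completes the proof of Theorem 5. ∎

## 4 Lower bounds

### 4.1 Arbitrary policies

Let $W_1=\mathbb P(m=1,\ S<\infty,\ \text{checked})$, so that $W_1\le W$.

**Theorem 6.** *Under A1 and A2, for all large $K$, every policy satisfies*
$$H+KW_1\ge c_*\Phi(K)-C\log K.$$
*This holds even if the policy is told the label $m$ and all post times in advance.*

*Proof.* Fix $k$. Let $\tau$ be as in Section 2.3, put $\zeta=\tau\wedge T$, and define
$$\mathcal H=\int_0^1\pi(r)\,\mathbb E_r\zeta\,dr,\qquad\mathcal W=\int_0^a\pi(r)\,\mathbb P_r(\tau<T)\,dr.$$
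Averaging over $k$ gives $H\ge\mathbb E\mathcal H-1$ and $W_1\ge\mathbb E\mathcal W$. So it suffices to prove
$$\mathcal H+K\mathcal W\ge k(1-a)\pi(a)\Phi(K)-Ck^2\log K.\tag{7}$$
We may assume $\mathcal W\le\pi(a)k\log^2K/K$, since otherwise (7) is immediate.

**Step 1: distribute the price of checks over the values of $r$.** Let $Q_n=\int_0^a\pi(r)e^{L_n^r}dr$, so that $\mathcal W=\mathbb E_a[Q_\tau;\tau<T]$.

Choose $\varepsilon\in(0,a/2)$ with $\pi\ge\pi(a)/2$ on $[a-\varepsilon,a]$. If $0\le a-r\le\varepsilon/(\sqrt n+|D_n|)$, then (2) gives $L_n^r\ge-C$. Together with Lemma 4(a) and Pinsker's inequality $G_n\ge2D_n^2/n$, this yields
$$Q_n\ge\frac c{\sqrt n+|D_n|},\qquad\rho_n:=\frac{Q_n}{B_n}\ge\frac{c\,e^{-G_n}}{\sqrt{1+G_n}}.\tag{8}$$
By the definition of $B_n$, we have $\mathcal W=\int_0^1\mathbb E_r[\rho_\tau;\tau<T]\,dr$. With $\bar\pi=\sup\pi$, it follows that
$$\mathcal H+K\mathcal W\ge\int_0^1\pi(r)V_r\,dr,\qquad V_r:=\mathbb E_r\zeta+\frac K{\bar\pi}\,\mathbb E_r[\rho_\tau;\tau<T].$$
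By Lemma 3, (7) follows once we show
$$IV_r\ge s_r\ell-Ck\Delta\qquad\text{for }r\in(a,1/2]\text{ with }y\ge\sqrt{\log K}.\tag{9}$$

Fix such an $r$ and write $L=L^r$. We may assume $IV_r\le s_r\ell$, so that $\mathbb E_r\zeta\le Cky/\Delta<\infty$. Wald's two identities give
$$\mathbb E_rL_\zeta=I\,\mathbb E_r\zeta,\qquad\mathbb E_rM_\zeta^2=r(1-r)\,\mathbb E_r\zeta\le Cky/\Delta.\tag{10}$$
Put $n_1=y/(4I)$. Split $\{\tau<T\}$ into early and late checks:
$$\mathcal E=\{\tau<T,\ \tau<n_1\},\qquad\mathcal L=\{n_1\le\tau<T\}.$$

**Step 2: early checks are rare.** By (10) and Chebyshev's inequality,
$$\mathbb P_r(\beta|M_\zeta|>y/4)\le Ck\Delta/y.$$
On $\mathcal E'=\mathcal E\cap\{\beta|M_\zeta|\le y/4\}$, we have $L_\tau\le y/2$ by (2). Since $D_\tau=M_\tau+\Delta\tau$, we also have $\sqrt\tau+|D_\tau|\le Cy/\Delta$ there. By (8), $e^{L_\tau}\le Ce^{y/2}(y/\Delta)Q_\tau$ on $\mathcal E'$. Changing measure,
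$$\mathbb P_r(\mathcal E')\le Ce^{y/2}\frac y\Delta\,\mathcal W\le Ck\Delta\,y\,e^{-y/2}\log^2K\le\frac{Ck\Delta}y.$$
Here we used $1/K=\Delta^2e^{-y}$ and $\log K\le y^2$.

Since $\zeta<\infty$ almost surely, we have $\tau<T$ almost surely on $\{T=\infty\}$. Consequently
$$\mathbb P_r(\mathcal L)\ge s_r-Ck\Delta/y.\tag{11}$$

**Step 3: every late check is expensive.** We have $IK\ge ce^y$. If $G_n\le\ell$, then (8) gives $(IK/\bar\pi)\rho_n\ge ce^{\ell-G_n}\ge\ell-G_n-C$. So, whatever the value of $G_n$,
$$G_n+\frac{IK}{\bar\pi}\rho_n\ge\ell-C.$$
On $\mathcal L$, the inequality $\mathrm{KL}(p\|r)\le(p-r)^2/(r(1-r))$ gives
$$G_\tau-L_\tau=\tau\,\mathrm{KL}(\hat r_\tau\|r)\le CM_\zeta^2/n_1.$$
By (10), $\mathbb E_rM_\zeta^2/n_1\le Ck\Delta$. Hence
$$\mathbb E_r\Big[L_\zeta+\frac{IK}{\bar\pi}\rho_\tau;\ \mathcal L\Big]\ge(\ell-C)\,\mathbb P_r(\mathcal L)-Ck\Delta.$$
On the complement of $\mathcal L$, the bounds $L_\zeta\ge1-e^{-L_\zeta}$ and $\mathbb E_re^{-L_\zeta}\le1$ give
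$$\mathbb E_r[L_\zeta;\mathcal L^c]\ge-\mathbb P_r(\mathcal L).$$
Adding the last two displays and using (10), we obtain
$$IV_r\ge(\ell-C)\,\mathbb P_r(\mathcal L)-Ck\Delta.$$
For large $K$ we have $0\le\ell-C\le y$. Now (11) and $s_r\le Ck\Delta$ give (9). ∎

**Proof of Theorem 1.** For a fixed $b>0$ and $K=\lceil b\,\delta^{-1}\log\frac1\delta\rceil$,
$$\Phi(K)=\log^2\tfrac1\delta+\log\tfrac1\delta\log\log\tfrac1\delta+O(\log\tfrac1\delta).$$
If $b$ is large, Theorem 5 gives $W\le\delta$ and the upper bound. Conversely, a feasible policy with $H<\infty$ has $W_1\le\delta$. Then $KW_1=O(\log\frac1\delta)$, and Theorem 6 gives the lower bound. ∎

### 4.2 Curb and the baselines

Let $p_0=p_{m|f=0}$ and $p_1=p_{m|f=1}$ be the probabilities that a story is fake given that a user did not, or did, flag it. They satisfy $0<p_0\le p_1$. The estimated misinformation rate of [9] has the form
$$\hat\lambda^m(t)=w(t)\lambda^e(t),\qquad p_0\le w(t)\le p_1,$$
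where $w(t)$ depends on the flags. Curb uses the checking intensity $u=q^{-1/2}\hat\lambda^m$, for a parameter $q>0$. That is, it checks when $\int_0^tu$ exceeds an independent exponential variable of mean one.

We allow any predictable $w$ with values in $[p_0,p_1]$, even one that depends on $m$. This covers every choice of Curb's Beta prior. It also covers the Oracle policy, which knows the flag probability, and the Exposure policy, which has constant $w$.

**Theorem 7.** *Assume A1 and A2. For all small $\delta$, a policy with $\mathbb P(\mathrm{checked})\le v+\delta$ satisfies the following.*

(i) *If $u=q^{-1/2}\hat\lambda^m$ for some $q>0$, then $H\ge c\,\delta^{-1}\log\frac1\delta$.*

(ii) *If it checks at an exposure index determined by the sequence of flags and independent randomness, then $H\ge c\,\delta^{-1}$.*

(iii) *If $u=\psi(\hat\lambda^m)$ for a nondecreasing $\psi$ with values in $[0,\infty]$, then $H\ge c\,\delta^{-1/2}$.*

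Part (iii) includes hard thresholds on the estimated misinformation rate.

*Proof.* We may assume $H<\infty$, so that $W_1\le\delta$.

(i) Expected counts equal expected integrated intensities, so
$$v\le\mathbb P(m=1,\text{checked})\le q^{-1/2}p_1H.$$
Hence $q^{-1/2}p_0/a\ge b:=c_0/(1+H)$ for a constant $c_0\in(0,1/2]$.

A finite unchecked cascade has $\int_0^\infty\lambda^e=(k+J)/a$. Given this cascade, the story is checked with probability at least $1-e^{-bJ}\ge\frac12\min\{bJ,1\}$. By Lemma 2(c),
$$\delta\ge\frac b2\sum_{1\le n\le1/b}\frac cn\ge c\,\frac{\log(2+H)}{1+H}.$$
This first gives $H\ge c/\delta$. Substituting that into the logarithm proves (i).

(ii) Let $N$ be the chosen index. Given $m=1$, it is independent of $S$, so $H\ge v\,\mathbb E[N\mid m=1]$. Since $S\ge J$, Lemma 2(c) and Jensen's inequality give
$$\delta\ge c\,\mathbb E\Big[\frac1{1+N}\,\Big|\,m=1\Big]\ge\frac c{1+H/v}.$$

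(iii) Restrict to the event $\{m=1,k=1\}$, which has positive probability. In the clock $\Lambda$, the process $Y=\lambda^e/\gamma$ starts at $1$, falls at unit speed, and jumps by $1$ at rate $r/a$. The cascade ends when $Y$ reaches $0$. Since $d\Lambda=\omega Y\,dt$, the checking hazard per unit of clock lies between $\psi(p_0\gamma Y)/(\omega Y)$ and $\psi(p_1\gamma Y)/(\omega Y)$. Define
$$\Psi(x)=\int_0^x\frac{\psi(\gamma z)}{\omega z}\,dz,\qquad\text{so that}\qquad\int_0^b\frac{\psi(p\gamma z)}{\omega z}\,dz=\Psi(pb).$$

Fix a small $\varepsilon>0$ with $\pi\ge\pi(a)/2$ on $[a,a+2\varepsilon]$, and let $r\in[a+\varepsilon,a+2\varepsilon]$. Then $Y\to\infty$ with probability $s_r\ge c_2>0$.

Continue $Y$ below zero with the same dynamics. From any level, with probability at least $c$, it jumps within half a unit of clock and then never falls half a unit below its new value. So the expected number of downward passages through any level is at most a constant $C_2$. The expected hazard accumulated while $0<Y\le b$ is therefore at most $C_2\Psi(p_1b)$.

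Suppose this bound is at most $c_2/2$. Then, with probability at least $c_2/2$, $Y$ exceeds $b$ before the check. That takes at least $b-1$ exposures, so $H\ge c_3(b-1)$ for a constant $c_3>0$. Taking $b=2+H/c_3$, we conclude that $\Psi(p_1b)>c_2/(2C_2)$.

Put $b'=p_1b/p_0$. A cascade in which $Y$ exceeds $b'$ and then dies out descends through all of $(0,b')$. It accumulates hazard at least $\Psi(p_0b')=\Psi(p_1b)\ge c$.

The first value of $Y$ above $b'$ is at most $b'+1$, and the extinction probability from level $z$ is $e^{-\theta z}$, as in Section 3.1. For $0<\Delta\le\varepsilon/b'$, such a cascade thus has probability at least $s_re^{-\theta(b'+1)}\ge c\Delta$. Integrating over $r$ gives $\delta\ge c/b'^2\ge c/(1+H)^2$. ∎

### 4.3 Multiple stories and finite audiences

**Multiple stories.** Consider independent stories from the model, and a joint scheduler that checks an expected fraction at most $v+\delta$ of them. For any one story, the unchecked cascades of the others act as independent randomness, so Theorem 6 applies to it. Averaging over stories gives the lower bound of Theorem 1 for the exposures per story. Separate copies of Stem give the upper bound.

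**Finite audiences.** Theorem 1 remains true, with the same $v$, if every cascade is cut off after $N\ge\delta^{-1}\log^2\frac1\delta$ exposures. The cutoff can only reduce Stem's checks and exposures.

Conversely, take a feasible policy for the truncated model. Extend it to the original model by checking every unchecked fake story at exposure $N$, which Theorem 6 permits. This leaves $H$ unchanged and, by Markov's inequality, gives $W_1\le\delta+H/N$. With $K=\lceil\delta^{-1}\log\frac1\delta\rceil$, Theorem 6 yields
$$H(1+K/N)\ge c_*\Phi(K)-C\log K.$$
Since $K/N=O(1/\log K)$, the lower bound follows.

## 5 Conclusions

Under A1 and A2, we found the first two terms of the optimal trade-off between fact checks and exposures in the cascade model of [9]. Testing the reshare fraction against its critical value reduces the exposures from at least order $\delta^{-1}\log\frac1\delta$ under Curb to $(c_*+o(1))\log^2\frac1\delta$, and no policy has a smaller leading constant.

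The results are asymptotic. We have not optimized the lower-order constants or run experiments. We also do not determine the sharp constant for $a\ge1/2$, where the duality step in Section 3.1 fails. Verification delays, time-varying reshare probabilities and heavy-tailed follower counts are natural extensions.

## Appendix

Write $\mathrm{Poi}(j;\mu)$ and $\mathrm{Bin}(j;n,r)$ for Poisson and binomial point probabilities.

**Proof of Lemma 2.** By the cluster representation of Hawkes processes [7, 8], posts and reshares form a Galton–Watson forest with $k$ roots and Poisson$(r/a)$ offspring. Each vertex also causes an independent Poisson$((1-r)/a)$ number of exposures without a reshare.

(a) Each tree is finite almost surely if $r\le a$. Otherwise its survival probability is the positive solution of $s=1-e^{-rs/a}$. Put $\theta=rs/a$. Then
$$r=\frac{a\theta}{1-e^{-\theta}}=a\big(1+\theta/2+O(\theta^2)\big).$$
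This function is smooth with positive derivative for $\theta\ge0$. Inverting it gives the claims.

(b) The total progeny formula for a Poisson forest [2, 4] is
$$\mathbb P_r(J=j)=\frac k{k+j}\,\mathrm{Poi}\Big(j;\frac{(k+j)r}a\Big).$$
Including the exposures without a reshare, we get, for $n\ge1$,
$$\mathbb P_r(J=j,S=n)=\frac k{k+j}\,\mathrm{Poi}\Big(n;\frac{k+j}a\Big)\mathrm{Bin}(j;n,r)=\frac k{an}\,\mathrm{Poi}\Big(n-1;\frac{k+j}a\Big)\mathrm{Bin}(j;n,r).$$
For $0\le j\le n$, the binomial factor integrates over $r$ to $1/(n+1)$. The function $\mu\mapsto\mathrm{Poi}(n-1;\mu)$ is a unimodal probability density bounded by one, so its sum over a grid of spacing $1/a$ is at most $1+a$. Hence
$$\int_0^1\mathbb P_r(S=n)\,dr\le\frac{k(1+a)}{a\,n(n+1)}.$$
Summing over $n$ proves (b).

(c) For $k=1$, the function $r\mapsto\mathbb P_r(J=n-1)$ equals $a/n^2$ times the density of the mean of $n$ independent exponential variables of mean $a$. By the law of large numbers and A2,
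$$n^2\int_0^1\pi(r)\,\mathbb P_r(J=n-1)\,dr\longrightarrow a\pi(a)>0.$$
Every term of this sequence is positive, so the sequence is bounded below. Sum over $n$ and use $\mathbb P(k=1)>0$. ∎

**Proof of Lemma 3.** On $(a,1/2]$ we have
$$s_r=\frac{2k\Delta}a+O(k^2\Delta^2),\qquad\frac1I=\frac{2a(1-a)}{\Delta^2}\big(1+O(\Delta)\big).$$
With A2, these give
$$\frac{\pi(r)s_r}I=\frac{4k(1-a)\pi(a)}\Delta+O(k^2).$$
On $\mathcal R$ we have $0\le\ell\le\log K$, so the error term contributes $O(k^2\log K)$. Since $d\Delta/\Delta=dy/2$ and $y_0^2\le\log K$,
$$\int_{\mathcal R}\frac\ell\Delta\,dr=\frac12\int_{y_0}^{\log K+2\log(1/2-a)}\Big(y-\frac12\log y\Big)dy=\frac{\Phi(K)}4+O(\log K).$$
The second claim follows from $\Delta/I\le C/\Delta$ and the same substitution. ∎

**Proof of Lemma 4.** (a) The formula for $B_n$ can be written as
$$B_n=\frac{e^{L_n^r}}{(n+1)\,\mathrm{Bin}(R_n;n,r)}.$$
For $r\in[a,1/2]$, every binomial point probability is at most $C/\sqrt n$, which gives the lower bound. For $r=\hat r_n$ we have $L_n^r=G_n$, and $R_n$ is a mode of the binomial law. By Chebyshev's inequality the mode has probability at least $c/\sqrt n$, which gives the upper bound.

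(b) The function $e^{L_n^r}/B_n$ is the $\mathrm{Beta}(R_n+1,n-R_n+1)$ density, which is unimodal with mode $\hat r_n$. Its second moment about $\hat r_n$ is at most
$$\frac1{4(n+3)}+\frac1{(n+2)^2}\le\frac1n.$$
So it has mass at least $3/4$ within distance $2/\sqrt n$ of $\hat r_n$. By unimodality, the mass within distance $t$ of the mode is concave in $t$. Since $D_n/(2n)\ge\sqrt a/(2\sqrt n)$, the stated window has mass at least $3\sqrt a/16$. ∎
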